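# Optimal Linear Coordinates for Compressing Operators on Two-Dimensional Images of Bounded Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Escande and Weiss compress a spatially varying blur with a greedy algorithm. It is exactly optimal once the total variation of the image has been replaced by a weighted $\ell^1$ norm of its wavelet coefficients. We determine the distortion that this replacement must cause in any linear system of coordinates.

For periodic two-dimensional images with $N=4^J$ pixels, the smallest distortion of a system with condition number at most $\rho$ has order
$$\frac{\log N}{\log\bigl(2+\min(\rho,\log N)\bigr)},$$
both for bases and for frames of unlimited size. For a basis, the distortion is within a constant factor of the approximation ratio of the greedy algorithm, in the worst case over all operators and sparsity levels.

Meyer wavelets are therefore optimal, up to constants, among orthonormal bases and tight frames. An explicit non-orthogonal basis asymptotically gains a factor $\log\log N$, and no linear system gains more. In particular, the Banach–Mazur distance from discrete planar total variation to $\ell^1$ has order $\log N/\log\log N$.

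## 1 Introduction

A spatially varying blur on $N$ pixels is an $N\times N$ matrix, which usually has to be compressed before use. Escande and Weiss [6] express it in an orthonormal wavelet basis and keep $K$ entries. They argue that the error should be measured on a class of images, such as a ball of total variation (TV). In place of TV, they use a weighted $\ell^1$ norm of the wavelet coefficients. The operator norm then becomes a maximum over columns, and a greedy algorithm minimizes it exactly.

How far from optimal can the result be for total variation itself? Could the loss be reduced by other weights, by another basis, or by the redundant directional frames mentioned in the outlook of [6]? We answer these questions up to absolute constants for two-dimensional images.

### Existing approaches

**Wavelet estimates.** In the plane, the wavelet coefficients of a function of bounded variation belong to weak $\ell^1$ [3]. Each scale has $\ell^1$ norm at most a constant times the total variation, so that the loss on $N$ pixels is $O(\log N)$. We know of no better bound for any linear system.

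**Obstructions from Banach space theory.** Kislyakov [8] used the Sobolev embedding and Grothendieck's theorem to separate spaces of smooth functions in two variables from the classical spaces. Pełczyński and Wojciechowski [12] showed that $BV$ has no local unconditional structure. On a grid, Kislyakov's argument gives a loss of at least $c\sqrt{\log N}$, the best earlier lower bound that we know.

Naor and Schechtman [11] used the same argument for embeddings of the planar earthmover metric into $L^1$. For that related problem, Gartland and Ostrovskii [7] recently raised the lower bound from $\sqrt{\log N}$ to the sharp order $\log N$. One might expect $\log N$ to be sharp here too, but it is not.

**Nonlinear decompositions.** The coarea formula writes an image as a combination of indicator functions with no loss in total variation. More generally, analysis priors can be rewritten as synthesis priors over very large dictionaries [5]. The coefficients then depend nonlinearly on the image. They cannot be used here, since the compressed blur has to remain a linear operator.

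### 1.1 Contributions of the paper

All results concern periodic two-dimensional images with $N=4^J$ pixels.

First, we show that for every basis and all weights, the worst-case approximation ratio of the greedy algorithm is comparable to one geometric quantity, the distortion.

Second, we prove two lower bounds on the distortion, neither of which depends on the number of atoms. One is $c\log N/\log(4\rho)$, where $\rho$ is the condition number. The other is $c\log N/\log\log N$ and uses only linearity.

Our main contribution is a family of bases that matches these bounds for every $\rho$. The gain over wavelets is asymptotic, and we make no claim for practical image sizes.

The construction borrows three ideas. Angular filters are familiar from curvelets [1]. A function of bounded variation is nearly one-dimensional on most scales, a principle used by Conti, Garroni and Müller [4] and, in another form, by Cheeger, Kleiner and Naor [2]. We remove redundancy by lifting steps, in the sense of Sweldens [13]. The second lower bound uses multiscale curves in the spirit of [9], and a mixed-norm Sobolev inequality of the type used in [7].

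### 1.2 Outline of the paper

Section 2 fixes the notation. Section 3 defines the distortion and relates it to the greedy algorithm. Section 4 states the main theorem, and Section 5 constructs the bases. The longer proofs are in the appendices.

## 2 Notation

Let $J\ge2$, $n=2^J$ and $N=n^2$. An image is a real function on $(\mathbb Z/n\mathbb Z)^2$, and
$$\mathrm{TV}(u)=\sum_x |u(x+e_1)-u(x)|+|u(x+e_2)-u(x)|.$$
This is a norm on the space $\mathcal U$ of images with mean zero. We restrict operators to $\mathcal U$, since their action on constants is a single extra column. We write
$$\|\mathbf H\|_{\mathrm{TV}\to2}=\max\{\|\mathbf Hu\|_2: u\in\mathcal U,\ \mathrm{TV}(u)\le1\}.$$

The $i$-th column of a matrix $\mathbf\Delta$ is $\mathbf\Delta^{(i)}$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

On the torus $\mathbb T^2=\mathbb R^2/\mathbb Z^2$, the multiplier with symbol $\mu$ multiplies $e^{2\pi i\xi\cdot x}$ by $\mu(\xi)$. It acts by convolution over $\mathbb R^2$ with the inverse Fourier transform $\check\mu$. Vector fields are measured pointwise in the Euclidean norm $|\cdot|$. We fix a smooth even function $\eta$, non-increasing on $[0,\infty)$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$.

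## 3 Linear representations and their distortion

### 3.1 Problem formalization

**Definition 1 (Representation).** A *representation* is a finite family of pairs $a_i,b_i\in\mathcal U$, with $b_i\neq0$, such that
$$u=\sum_i\langle u,a_i\rangle b_i\qquad\text{for all }u\in\mathcal U.$$
Put $\mathbf Au=(\langle u,a_i\rangle)_i$ and $\mathbf Bc=\sum_ic_ib_i$. The *condition number* is $\|\mathbf A\|_{2\to2}\|\mathbf B\|_{2\to2}$. The representation is a *basis* if it has $N-1$ elements.

Orthonormal bases have condition number $1$. So do tight frames used with their canonical duals. This includes tight frames of $\mathbb R^N$, after the mean is subtracted from each atom.

Let $\mathbf H:\mathcal U\to\mathbb R^N$ be linear, and fix an orthogonal transform $\mathbf\Psi$ of the output space. Then $\mathbf H=\mathbf{\Psi\Theta A}$ with $\mathbf\Theta=\mathbf\Psi^*\mathbf{HB}$. We replace $\mathbf\Theta$ by a sparse matrix $\mathbf S$, and put $\mathbf\Delta=\mathbf\Theta-\mathbf S$. Given weights $\sigma_i>0$, the criterion of [6] is
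$$\mathcal E(\mathbf S)=\max_i\|\mathbf\Delta^{(i)}\|_2/\sigma_i .$$
A common factor in the weights is irrelevant, so we normalize them by $\max_i\mathrm{TV}(b_i)/\sigma_i=1$.

**Definition 2 (Distortion).** Let $D_\sigma$ be the smallest constant such that
$$\mathrm{TV}(u)\le\sum_i\sigma_i|\langle u,a_i\rangle|\le D_\sigma\,\mathrm{TV}(u)\qquad\text{for all }u\in\mathcal U.$$
The *distortion* $D$ is the value of $D_\sigma$ for $\sigma_i=\mathrm{TV}(b_i)$.

The left inequality always holds, and $D_\sigma\ge D\ge1$ for all weights. The triangle inequality gives
$$\|\mathbf H-\mathbf{\Psi SA}\|_{\mathrm{TV}\to2}\le D_\sigma\,\mathcal E(\mathbf S).\tag{1}$$
The constant in (1) cannot be improved. To see this, take a residual whose only nonzero row is $(\sigma_i\operatorname{sign}\langle u,a_i\rangle)_i$, where $u$ is extremal in Definition 2.

### 3.2 Link with the greedy algorithm

Algorithm 1 of [6] starts from $\mathbf S=0$ and performs $K$ steps. Each step selects a column maximizing $\|\mathbf\Delta^{(i)}\|_2/\sigma_i$ and moves its entry of largest modulus into $\mathbf S$. The output $\mathbf S_K$ minimizes $\mathcal E$ over the set $\mathbb S_K$ of matrices with at most $K$ nonzero entries [6, Section 5.3].

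**Proposition 1.** *Fix a basis and weights. Let $r$ be the smallest number such that, for all $\mathbf H$ and $K$,*
$$\|\mathbf H-\mathbf\Psi\mathbf S_K\mathbf A\|_{\mathrm{TV}\to2}\le r\min_{\mathbf S\in\mathbb S_K}\|\mathbf H-\mathbf{\Psi SA}\|_{\mathrm{TV}\to2}.$$
*Then $D_\sigma/34\le r\le D_\sigma$.*

*Proof.* See Appendix A. ∎

**Remark 1.** The ratio is unchanged when $\mathbf H$ is multiplied by a scalar. Adding a small multiple of $\mathbf H$ to the global averaging operator therefore shows that $r$ is also the worst case over nonnegative matrices that preserve constants. These blurs have wide point spread functions. The ratio may be smaller on narrower classes.

## 4 Theoretical guarantees

The first obstruction comes from straight edges.

**Lemma 2 (Cost of conditioning).** *Every representation with condition number at most $\rho$ satisfies $D\gtrsim\log N/\log(4\rho)$.*

*Proof.* See Appendix B. ∎

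The second comes from edges that bend at many scales.

**Lemma 3 (Cost of linearity).** *Every representation satisfies $D\gtrsim\log N/\log\log N$.*

*Proof.* See Appendix C. ∎

Both are matched by the following construction.

**Lemma 4 (Directional bases).** *Let $L=2^q$, where $q\ge3$ is an integer and $L^{18}\le J$. There is a basis with condition number $\lesssim L^{11}$ and distortion $D\lesssim J/q$.*

*Proof.* See Section 5. ∎

**Theorem 5.** *Let $N=4^J$ with $J\ge2$, and let $1\le\rho\le\infty$. The infimum of the distortion over all representations of $\mathcal U$ with condition number at most $\rho$ is*
$$\asymp\frac{\log N}{\log\bigl(2+\min(\rho,\log N)\bigr)}.$$
*The same estimate holds when only bases are allowed.*

*Proof.* The lower bound is the larger of those in Lemmas 2 and 3.

For the upper bound, let $C_0L^{11}$, with $C_0\geq1$, bound the condition number in Lemma 4. Take the largest integer $q\ge3$ such that $C_02^{11q}\le\rho$ and $2^{18q}\le J$. By maximality, $\min(\rho,J)\le C_02^{18(q+1)}$. The denominator in the theorem is thus $\lesssim q$, and Lemma 4 gives the result.

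If there is no such $q$, the denominator is bounded. We then use the Meyer basis, which is orthonormal and has $D\lesssim J$ by (2) and (3) below. ∎

The theorem has the following consequences.

- In every orthonormal basis and for all weights, the worst-case ratio of the greedy algorithm is $\gtrsim\log N$. Meyer wavelets attain this order.
- Tight frames of curvelets, Gabor atoms or undecimated wavelets, used with their canonical duals, have distortion $\gtrsim\log N$ whatever their redundancy.
- Over all bases and weights, the best worst-case ratio is $\asymp\log N/\log\log N$.
- The Banach–Mazur distance from $(\mathcal U,\mathrm{TV})$ to $\ell^1_{N-1}$ is the infimum of $D$ over bases. It is therefore $\asymp\log N/\log\log N$. The same holds for the best constant in a factorization of the identity through an $\ell^1$ space of any finite dimension.

## 5 Construction of the bases

Wavelets pay for a straight edge once per octave. We shall pay once per band of $q$ octaves. This requires splitting each band into directions, which is expensive only where the image is far from one-dimensional.

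### 5.1 Passing to band-limited functions

Let $V_j$ and $W_j$ be the periodized tensor-product Meyer spaces on $\mathbb T^2$, with their orthonormal bases of scaling functions and wavelets. Thus $V_0$ consists of the constants, $V_{j+1}=V_j\oplus W_j$ and $\dim V_j=4^j$. Let $\Pi_j$ be the orthogonal projection onto $V_j$. We use two standard facts [10, Chapters 2 and 3].

- **(M1)** The space $V_j$ contains all real trigonometric polynomials with frequencies in $\|\xi\|_\infty\le2^j/3$. Its elements have frequencies in $\|\xi\|_\infty\le2^{j+1}/3$, hence in $|\xi|\le2^j$. The frequencies of $W_j$ therefore lie in $2^j/3\le|\xi|\le2^{j+1}$.
- **(M2)** The $\Pi_j$ are uniformly bounded on $L^1$. If $g\in V_j$ or $g\in W_j$, its coefficients in the corresponding basis have $\ell^1$ norm $\asymp2^j\|g\|_{L^1}$.

Write $|u|_1$ for the $\ell^1$ norm of the wavelet coefficients of a trigonometric polynomial $u$. Then
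$$\|\nabla u\|_{L^1}\lesssim|u|_1,\qquad|\Pi_{j+1}u-\Pi_ju|_1\lesssim\|\nabla u\|_{L^1},\qquad\|\nabla\Pi_ju\|_{L^1}\lesssim\|\nabla u\|_{L^1}.\tag{2}$$
The first bound follows from (M2) and Bernstein's inequality. For the others, let $\tilde u\in V_j$ be obtained from $u$ by the multiplier $\eta(3|\xi|/2^j)$. This mollification satisfies
$$\|\nabla\tilde u\|_{L^1}+2^j\|u-\tilde u\|_{L^1}\lesssim\|\nabla u\|_{L^1}.$$
It remains to apply (M2) and Bernstein's inequality to the projections of $u-\tilde u$.

To an image $\mathbf u\in\mathcal U$, associate the function $u\in V_J$ whose scaling coefficients are the pixel values. This is a Euclidean isometry onto $X=W_0\oplus\dots\oplus W_{J-1}$, and
$$\mathrm{TV}(\mathbf u)\asymp n\sum_{l=1,2}\|u(\cdot+e_l/n)-u\|_{L^1}\asymp\|\nabla u\|_{L^1}.\tag{3}$$
The first equivalence is (M2). In the second, difference quotients are bounded in $L^1$ by derivatives. Conversely, $\partial_lu$ is obtained from the difference quotient by the symbol $2\pi is/(e^{2\pi is}-1)$, where $s=\xi_l/n$. This function is smooth near $[-2/3,2/3]$. After a fixed cutoff, it defines a multiplier that is bounded on $L^1$ uniformly in $n$.

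It therefore suffices to construct a basis of $X$ for the norm $\|\nabla u\|_{L^1}$.

### 5.2 A directional filter bank

Let $L=2^q$ be as in Lemma 4, and put
$$T=\lfloor J/q\rfloor-2,\qquad J_0=qT-1,\qquad X_0=W_0\oplus\dots\oplus W_{J_0-1}.$$
Then $1\le J-J_0\le3q$. For $0\le t<T$, define
$$\delta_t(\xi)=\eta(|\xi|/L^{t+1})-\eta(|\xi|/L^t).$$
These symbols are nonnegative and supported in $L^t/2\le|\xi|\le L^{t+1}$. They sum to $1$ on the frequencies of $X_0$.

For $0\le k<4L$, let $\theta_k=\pi k/(4L)$. Choose a smooth, nonnegative, $\pi$-periodic partition of unity $(\chi_k)$. We require that $\chi_k$ be supported within $1/L$ of $\theta_k+\pi\mathbb Z$, and that $|\chi_k^{(r)}|\lesssim L^r$ for $r\le4$. Let $M_{t,k}$ be the multiplier with symbol $\chi_k(\phi)\delta_t(\xi)$, where $\phi$ is the polar angle of $\xi$.

Put $j_t=q(t+1)+2$. By (M1), $M_{t,k}$ takes values in $V_{j_t}$. Let $Z=\bigoplus_{t,k}V_{j_t}$. We identify $c=(c_{t,k})\in Z$ with the vector of all its scaling coefficients, so that
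$$\|c\|_1\asymp\sum_{t,k}2^{j_t}\|c_{t,k}\|_{L^1},\qquad\|c\|_2^2=\sum_{t,k}\|c_{t,k}\|_{L^2}^2.\tag{4}$$
Since $4^J\ge L^{2T+4}$ and $L\ge8$,
$$\dim Z\le128\,L^{2T+1}\le\dim W_{J-1}.\tag{5}$$

The analysis map $G:X_0\to Z$ is
$$(Gu)_{t,k}=2^{-j_t}\,\partial_{\theta_k}M_{t,k}u,$$
where $\partial_{\theta_k}$ is the derivative in the direction $\theta_k$.

For the synthesis, let $\xi_\parallel$ and $\xi_\perp$ be the components of $\xi$ along and across this direction. Let $R_{t,k}$ be the multiplier with symbol
$$r_{t,k}(\xi)=\frac{\zeta_t(\xi_\parallel)}{2\pi i\,\xi_\parallel}\,\eta\Bigl(\frac{\xi_\perp}{2L^t}\Bigr),\qquad\zeta_t(s)=\eta\Bigl(\frac{s}{2L^{t+1}}\Bigr)-\eta\Bigl(\frac{4s}{L^t}\Bigr).$$
The function $\zeta_t$ vanishes near $0$, so this symbol is smooth. Define $R:Z\to X_0$ by
$$Rc=\Pi_{J_0}\sum_{t,k}2^{j_t}R_{t,k}\,c_{t,k}.$$
All these operators map real functions to real functions.

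**Lemma 6 (Synthesis).** *We have $RG=\mathrm{Id}$ on $X_0$. For every $c\in Z$,*
$$\|\nabla Rc\|_{L^1}\lesssim\|c\|_1,\qquad|Rc|_1\lesssim q\|c\|_1,\qquad\|Rc\|_{L^2}\lesssim L^{3/2}\|c\|_2.$$

**Lemma 7 (Analysis).** *For every $u\in X_0$,*
$$\|Gu\|_1\lesssim(T+L^7\sqrt T)\,\|\nabla u\|_{L^1},\qquad\|Gu\|_1\lesssim L^7|u|_1,\qquad\|Gu\|_2\lesssim\|u\|_{L^2}.$$

*Proofs.* See Appendix D. ∎

### 5.3 Removing the redundancy

The pair $(G,R)$ is redundant. We obtain a basis by storing the surplus coefficients in the finest wavelet scale.

By (5), we can choose $\dim Z$ wavelets of level $J-1$. Let $X_1$ be their span, identified with $Z$ through the coefficients. Let $X_2$ be the span of the remaining wavelets of levels $J_0,\dots,J-1$. Then $X=X_0\oplus X_1\oplus X_2$.

> **Algorithm 1 (Analysis transform).**
>
> 1. Compute the Meyer transform of $u$ and split it as $(u_0,z,y)\in X_0\oplus X_1\oplus X_2$.
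> 2. Set $c=Gu_0+L^8z$.
> 3. Set $w=u_0-Rc$.
> 4. Output the coefficients of $(w,c,y)$.

This map is invertible. Its inverse leaves $y$ unchanged and is given by
$$u_0=w+Rc,\qquad z=L^{-8}(c-Gu_0).\tag{6}$$
Let $(b_i)$ be the basis whose coordinates it computes.

*Proof of Lemma 4.* We first bound the atoms. Suppose that $|w|_1+\|c\|_1+|y|_1=1$. By (2), (6) and Lemma 6, we have $\|\nabla u_0\|_{L^1}\lesssim1$ and $|u_0|_1\lesssim q$. The second bound of Lemma 7 gives
$$\|z\|_1\lesssim L^{-8}(1+qL^7)\lesssim1.$$
By (2), it follows that $\|\nabla b_i\|_{L^1}\lesssim1$ for every $i$.

Next we bound the coordinates. Suppose that $\|\nabla u\|_{L^1}=1$. By (2),
$$\|\nabla u_0\|_{L^1}\lesssim1,\qquad\|z\|_1\lesssim1,\qquad|y|_1\lesssim q.$$
Since $RG=\mathrm{Id}$, step 3 gives $w=-L^8Rz$. Lemmas 6 and 7 then yield
$$|w|_1+\|c\|_1+|y|_1\lesssim qL^8+T+L^7\sqrt T.$$
The assumption $L^{18}\le J$ implies $qL^8\le J^{1/2}$, $L^7\sqrt T\le J^{8/9}$ and $q\le\log_2J$. Hence $D\lesssim J/q$.

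Finally, by the Euclidean bounds in the two lemmas, the map (6) has norm $\lesssim L^{3/2}$ and its inverse has norm $\lesssim L^{19/2}$. The condition number is thus $\lesssim L^{11}$. ∎

**Remark 2.** Once the filters are tabulated, both transforms cost $O(N\log N)$ operations. Besides the Meyer transform, each pair $(t,k)$ needs an FFT of size $O(4^{j_t})$, and these sizes sum to $O(N)$ by (5).

## 6 Conclusion

### 6.1 Brief summary

For periodic planar images, the best order of the loss in replacing total variation by an $\ell^1$ norm of linear coordinates is determined by the condition number allowed. It is $\log N$ for bounded condition numbers. It decreases to $\log N/\log\log N$ when the condition number reaches a power of $\log N$, and then stops decreasing. Redundancy does not change the order at any point of this range.

### 6.2 Outlook

We have not optimized the powers of $L$. As it stands, Lemma 4 applies only to astronomically large images, so we report no numerical experiments. For practice, the more useful statement is that well-conditioned frames cannot improve the order of the guarantee (1) given by Meyer wavelets.

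We have not determined the corresponding law in higher dimensions, where the lifting step interacts differently with the Euclidean norm. The worst-case ratio of the greedy algorithm for narrow point spread functions is also left open.

## Appendix A. Proof of Proposition 1

For a basis, $\mathbf\Psi\mathbf\Delta^{(i)}=(\mathbf H-\mathbf{\Psi SA})b_i$. Hence $\mathcal E(\mathbf S)\le\|\mathbf H-\mathbf{\Psi SA}\|_{\mathrm{TV}\to2}$ for every $\mathbf S$. Since $\mathbf S_K$ minimizes $\mathcal E$, inequality (1) gives $r\le D_\sigma$.

For the lower bound, replace $(a_i,b_i)$ by $(\sigma_ia_i,b_i/\sigma_i)$. We may thus assume that all weights equal $1$, and that $\max_i\mathrm{TV}(b_i)=\mathrm{TV}(b_{i_0})=1$. Every $N\times(N-1)$ matrix $\mathbf\Theta$ comes from some $\mathbf H$.

Choose $u$ with $\mathrm{TV}(u)=1$ such that $c=\mathbf Au$ has $\|c\|_1=D_\sigma$. Choose a functional $f$ of norm one on $(\mathcal U,\mathrm{TV})$ with $f(b_{i_0})=1$, and put $t_i=f(b_i)$. Then $|t_i|\le1$, and $|t\cdot\mathbf Av|\le\mathrm{TV}(v)$ for every $v\in\mathcal U$. Let $I=\{i:|t_i|>1/2\}$.

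*Case 1: $\sum_{i\in I}|c_i|\ge D_\sigma/2$.* Choose $F\subset I$ on which $t_ic_i$ has constant sign and $\sum_F|c_i|\ge D_\sigma/4$. Put $K=|F|$. Let $\mathbf\Theta$ have first row $t\mathbf 1_{F^c}$, second row $3t$, and all other rows zero.

Taking $\mathbf S$ with first row $-t\mathbf 1_F$ and no other entry leaves the residual rows $t$ and $3t$. The optimal error is therefore at most $\sqrt{10}$.

Before each greedy step, some column in $I$ still has its second entry, and so has norm greater than $3/2$. A column without its second entry has norm at most $1$. Every step thus removes an entry of the second row. The first row is untouched, and the error on $u$ is at least
$$\Bigl|\sum_{i\notin F}t_ic_i\Bigr|\ge\Bigl|\sum_{i\in F}t_ic_i\Bigr|-1\ge D_\sigma/8-1.$$
Since $r\ge1$, we obtain $D_\sigma\le8(\sqrt{10}\,r+1)\le34r$.

*Case 2: $\sum_{i\notin I}|c_i|\ge D_\sigma/2$.* Put $K=N/4$. Choose $F\subset I^c$ with $|F|\le K$ and $\sum_F|c_i|\ge D_\sigma/8$. Let the first row of $\mathbf\Theta$ be $\operatorname{sign}(c)\mathbf 1_F$, and let every other row be $2t/\sqrt{N-1}$. Removing the first row gives error at most $2$.

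During the greedy algorithm, column $i_0$ has squared norm at least $4(1-K/(N-1))>2$. The columns in $F$ have squared norm at most $2$, so they are never selected. The error on $u$ is at least $D_\sigma/8$, and $r\ge D_\sigma/16$. ∎

## Appendix B. Proof of Lemma 2

After a common rescaling, $\|\mathbf A\|_{2\to2}$ and $\|\mathbf B\|_{2\to2}$ are at most $\sqrt\rho$. For $1\le k\le n/2$, consider the complex unit vector $\omega_k(x)=n^{-1}e^{2\pi ikx_1/n}$. Put $\alpha_{ik}=|\langle\omega_k,a_i\rangle|$ and $\beta_{ik}=|\langle b_i,\omega_k\rangle|$. Then
$$\sum_i\alpha_{ik}\beta_{ik}\ge1,\qquad\sum_i\alpha_{ik}^2\le\rho,\qquad\sum_i\beta_{ik}^2\le\rho.\tag{7}$$

We have $4k/n\le|e^{2\pi ik/n}-1|\le2\pi k/n$. Summation by parts gives
$$\beta_{ik}\le Q_i/k,\qquad Q_i=\mathrm{TV}(b_i)/4.$$

For $s\in\mathbb Z/n\mathbb Z$, let $u_s\in\mathcal U$ be the function of $x_1$ with $u_s(x_1+1)-u_s(x_1)=\mathbf 1_{x_1=s}-1/n$. Then $\mathrm{TV}(u_s)\le2n$. Every function $v$ of $x_1$ with mean zero equals $\sum_s(v(s+1)-v(s))u_s$. Applying this to $\omega_k$ gives
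$$\alpha_{ik}\le kP_i,\qquad P_i=\frac{2\pi}{n^2}\sum_s|\langle u_s,a_i\rangle|.$$
By the definition of $D$, we have $\sum_iP_iQ_i\le\pi D$. Indices with $P_i=0$ contribute nothing to the first sum in (7), and we discard them.

Call $(i,k)$ *balanced* if $\alpha_{ik}\le4\rho\beta_{ik}$ and $\beta_{ik}\le4\rho\alpha_{ik}$. An unbalanced pair satisfies $\alpha_{ik}\beta_{ik}\le(\alpha_{ik}^2+\beta_{ik}^2)/(4\rho)$. By (7), the balanced pairs therefore contribute at least $1/2$ to $\sum_i\alpha_{ik}\beta_{ik}$, for each $k$.

Put $k_i=\sqrt{Q_i/P_i}$. For a balanced pair, $\alpha_{ik}\beta_{ik}\le4\rho\min(\alpha_{ik}^2,\beta_{ik}^2)$, so
$$\alpha_{ik}\beta_{ik}\le P_iQ_i\min\bigl\{1,\ 4\rho(k/k_i)^2,\ 4\rho(k_i/k)^2\bigr\}.$$
The minimum equals $1$ on $O(\log(4\rho))$ octaves of $k$ and decays geometrically outside them. The sum of $1/k$ over an octave is $O(1)$. Dividing by $k$ and summing over the balanced pairs, we obtain
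$$\frac12\sum_{k\le n/2}\frac1k\lesssim\log(4\rho)\sum_iP_iQ_i\lesssim D\log(4\rho).\qquad∎$$

## Appendix C. Proof of Lemma 3

Since $D\ge1$, we may assume that $N$ is large. Let $m\ge4$ be the largest integer with $8m^m\le n$. Then $m\gtrsim\log N/\log\log N$. We show that $D\gtrsim m$.

**A random edge.** Put $\ell_j=m^{m-j}$ for $0\le j\le m$. For $1\le j\le m$, let $\mathcal I_j$ be the partition of $[0,\ell_0)$ into intervals of length $\ell_{j-1}$. Attach an independent uniform sign $\epsilon_I$ to each of these intervals. Let $\mathcal F_j$ be generated by the signs of levels at most $j$. Define
$$\gamma_0=2\ell_0,\qquad\gamma_j=\gamma_{j-1}+\ell_j\sum_{I\in\mathcal I_j}\epsilon_I\mathbf 1_I.$$
Then $|\gamma_m-\gamma_j|\le\ell_j/3$.

Let $u$ be the indicator of $\{0\le x_1<\ell_0,\ 0\le x_2<\gamma_m(x_1)\}$. Each level adds at most $2\ell_0/m$ to the variation of $\gamma_m$. Hence $\mathrm{TV}(u)\le9\ell_0$.

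For $I\in\mathcal I_j$, the function $\gamma_{j-1}$ is constant on $I$. Put
$$E_I=I\times[\gamma_{j-1}-\ell_j,\gamma_{j-1}+\ell_j),\qquad g_I=\ell_j^{-1}\bigl(\mathbf 1_{E_I}-\mathbf 1_{E_I+3\ell_je_2}\bigr).$$
The image $g_I$ has mean zero and is $\mathcal F_{j-1}$-measurable. Moreover, $u$ vanishes on the shifted rectangle.

If $\epsilon_I=1$, then $\langle u,g_I\rangle\ge\frac53|I|$. If $\epsilon_I=-1$, then $\langle u,g_I\rangle\le\frac13|I|$. Setting $f_j=\sum_{I\in\mathcal I_j}\epsilon_Ig_I$, we get
$$\mathbb E\langle u,f_j\rangle\ge\tfrac23\ell_0.\tag{8}$$

**A Sobolev inequality.** For any image $b$, let
$$\nu_j(b)=\max\Bigl(\sum_{I\in\mathcal I_j}\langle b,g_I\rangle^2\Bigr)^{1/2},$$
where the maximum is over all choices of the signs. We claim that
$$\sum_{j=1}^m\nu_j(b)\le8\,\mathrm{TV}(b).\tag{9}$$

Each $\nu_j$ is a seminorm that vanishes on constants. By the coarea formula and passage to complements, it suffices to treat $b=\mathbf 1_F$ with $0<|F|\le N/2$. Put $p=\mathrm{TV}(b)$. The isoperimetric inequality on the discrete torus gives $|F|\le p^2$. We have
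$$\sum_{I\in\mathcal I_j}|\langle b,g_I\rangle|\le2p,\qquad|\langle b,g_I\rangle|\le2\ell_{j-1},\qquad\sum_{I\in\mathcal I_j}|\langle b,g_I\rangle|\le\frac{p^2}{\ell_j}.$$
For the first bound, each pixel column contributes $2\ell_j$ differences, and each difference is at most the variation of $b$ in that column. The second uses $0\le b\le1$. The third uses $|g_I|\le1/\ell_j$ and the disjointness of the supports. Consequently,
$$\nu_j(b)\le\min\bigl\{2\sqrt{p\,\ell_{j-1}},\ 2p,\ p^2/\ell_j\bigr\}.$$
The levels with $\ell_{j-1}\le p$ contribute at most $4p$. Those with $\ell_j\ge p$ contribute at most $4p/3$. At most one level remains, and it contributes at most $2p$. This proves (9).

**Use of linearity.** Fix $a,b\in\mathcal U$ and put $Y=\langle u,a\rangle$. Split this sum according to the interval $I\in\mathcal I_j$ that contains $x_1$. Given $\mathcal F_{j-1}$, the term associated with $I$ depends only on the signs of $I$ and of its subintervals. Therefore
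$$\mathbb E[Y\mid\mathcal F_j]=y+\sum_{I\in\mathcal I_j}y_I\epsilon_I,$$
where $y$ and the $y_I$ are $\mathcal F_{j-1}$-measurable.

Khintchine's inequality, the symmetry of the signs and Jensen's inequality give
$$\Bigl(\sum_Iy_I^2\Bigr)^{1/2}\lesssim\mathbb E\Bigl[\bigl|y+\sum_Iy_I\epsilon_I\bigr|\ \Big|\ \mathcal F_{j-1}\Bigr]\le\mathbb E\bigl[|Y|\mid\mathcal F_{j-1}\bigr].$$
Since $f_j$ is $\mathcal F_j$-measurable, the Cauchy–Schwarz inequality yields
$$\mathbb E\bigl[Y\langle b,f_j\rangle\bigr]=\mathbb E\sum_Iy_I\langle b,g_I\rangle\lesssim\nu_j(b)\,\mathbb E|Y|.\tag{10}$$

The images $a_i$ and $f_j$ have mean zero, so $\langle u,f_j\rangle=\sum_i\langle u,a_i\rangle\langle b_i,f_j\rangle$. Combining (8), (10) and (9), we find
$$\tfrac23m\ell_0\lesssim\sum_i\mathbb E|\langle u,a_i\rangle|\sum_j\nu_j(b_i)\le8\,\mathbb E\sum_i|\langle u,a_i\rangle|\,\mathrm{TV}(b_i)\le72D\ell_0.\qquad∎$$

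## Appendix D. Proofs of Lemmas 6 and 7

*Proof of Lemma 6.* On the support of $\chi_k\delta_t$, we have $|\xi_\perp|\le L^t$ and $L^t/4\le|\xi_\parallel|\le L^{t+1}$. Hence $2\pi i\xi_\parallel r_{t,k}=1$ there. For $u\in X_0$, it follows that $RGu=\Pi_{J_0}\sum_{t,k}M_{t,k}u=u$.

In the rotated coordinates, the two components of $\nabla R_{t,k}$ have symbols
$$\zeta_t(\xi_\parallel)\cdot\eta\Bigl(\frac{\xi_\perp}{2L^t}\Bigr)\qquad\text{and}\qquad\frac{\zeta_t(\xi_\parallel)}{2\pi i\xi_\parallel}\cdot2\pi i\xi_\perp\,\eta\Bigl(\frac{\xi_\perp}{2L^t}\Bigr).$$
Both kernels are tensor products. The first has $L^1$ norm at most $2\|\check\eta\|_{L^1(\mathbb R)}^2$.

In the second kernel, the first factor is the primitive of $\check\zeta_t$. It is the difference of two mollified Heaviside functions, each within $O(L^{-t})$ of the Heaviside function in $L^1$. The other factor has $L^1$ norm $O(L^t)$. Thus
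$$\|\nabla R_{t,k}g\|_{L^1}\lesssim\|g\|_{L^1},\tag{11}$$
with a constant independent of $L$. Together with (2) and (4), this gives the first bound.

The symbol $r_{t,k}$ is supported in $L^t/8\le|\xi|\le3L^{t+1}$. The function $R_{t,k}g$ therefore has nonzero wavelet coefficients on $O(q)$ levels. The second bound follows from (2), (4) and (11).

Finally, $|2^{j_t}r_{t,k}|\lesssim L$, and each frequency lies in the support of $O(L)$ of these symbols. Hence $\sum_{t,k}|2^{j_t}r_{t,k}|^2\lesssim L^3$. The Cauchy–Schwarz inequality and Parseval's identity give the third bound. ∎

*Proof of Lemma 7.* The symbols that define $G$ have modulus at most $2\chi_k\delta_t$, and $\sum_{t,k}\chi_k\delta_t\le1$. This gives the Euclidean bound. We prove the other two in three steps.

**Step 1: a telescoping sum.** Let $\mathcal P_s$ be the Poisson semigroup. It has symbol $e^{-2\pi s|\xi|}$ and kernel $p_s(x)=\frac{s}{2\pi}(s^2+|x|^2)^{-3/2}$. Put
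$$v_t=\mathcal P_{L^{-t}}\nabla u,\qquad s_t=L^{-t}-L^{-t-1},\qquad d_t=\|v_{t+1}\|_{L^1}-\|v_t\|_{L^1}.$$
Since $v_t=\mathcal P_{s_t}v_{t+1}$ and the kernels are probability densities,
$$d_t\ge0,\qquad\sum_{t<T}d_t\le\|\nabla u\|_{L^1}.\tag{12}$$

**Step 2: freezing the direction.** Fix $k$ and an angle $\alpha$. Put $\nu=(\cos\alpha,\sin\alpha)$ and $\nu^\perp=(-\sin\alpha,\cos\alpha)$. Since $\chi_k$ is $\pi$-periodic, the function
$$h(\phi)=\frac{\chi_k(\phi)-\chi_k(\alpha)}{\sin(\phi-\alpha)}$$
is smooth. Taylor's formula at the zeros of the denominator gives $|h^{(r)}|\lesssim L^{r+1}$ for $r\le3$, uniformly in $\alpha$.

The vector $\widehat{\nabla u}(\xi)$ is a multiple of $\xi$, and $\nu^\perp\cdot\xi=|\xi|\sin(\phi-\alpha)$. Therefore
$$\bigl(\chi_k(\phi)-\chi_k(\alpha)\bigr)\,\delta_t(\xi)\,\widehat{\nabla u}(\xi)=\mu(\xi/L^t)\,\bigl(\nu^\perp\cdot\hat v_{t+1}(\xi)\bigr),\tag{13}$$
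where
$$\mu(\xi)=h(\phi)\,\frac{\xi}{|\xi|}\,\delta_0(\xi)\,e^{2\pi|\xi|/L}.$$
The symbol $\mu$ is supported in $1/2\le|\xi|\le L$, and its derivatives of order at most $3$ are $O(L^4)$. Integration by parts gives
$$|\check\mu(x)|\lesssim L^6(1+|x|)^{-3}\lesssim L^6p_{1-1/L}(x).$$
After dilation, the kernel of $\mu(\cdot/L^t)$ is bounded by a constant times $L^6p_{s_t}$.

Let $M_t$ be the multiplier with symbol $\delta_t$. We apply (13) for each of the $4L$ values of $k$. Since the numbers $\chi_k(\alpha)$ are nonnegative and sum to $1$,
$$\sum_k|\nabla M_{t,k}u(x)|\le|M_t\nabla u(x)|+CL^7\,\bigl(\mathcal P_{s_t}|\nu^\perp\cdot v_{t+1}|\bigr)(x).\tag{14}$$
This holds for every point $x$ and every unit vector $\nu$, with an absolute constant $C$.

**Step 3: choosing the direction.** Fix $x$, and choose $\nu$ so that $v_t(x)=|v_t(x)|\,\nu$. Every $v\in\mathbb R^2$ satisfies
$$|\nu^\perp\cdot v|^2=(|v|+\nu\cdot v)(|v|-\nu\cdot v)\le2|v|\,(|v|-\nu\cdot v).$$
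Put $F=\mathcal P_{s_t}|v_{t+1}|$. Since $\mathcal P_{s_t}(\nu\cdot v_{t+1})(x)=|v_t(x)|$, the Cauchy–Schwarz inequality gives
$$\bigl(\mathcal P_{s_t}|\nu^\perp\cdot v_{t+1}|\bigr)(x)\le\sqrt{2F(x)\bigl(F(x)-|v_t(x)|\bigr)}.$$
The right-hand side no longer involves $\nu$. We have $\int F\le\|\nabla u\|_{L^1}$ and $\int(F-|v_t|)=d_t$. Also, $M_t$ is the difference of two dilates of one mollifier, so its norm on $L^1$ is bounded independently of $L$.

Integrating (14) and using Cauchy–Schwarz once more, we obtain
$$\sum_k\|\nabla M_{t,k}u\|_{L^1}\lesssim\|\nabla u\|_{L^1}+L^7\sqrt{d_t\,\|\nabla u\|_{L^1}}.\tag{15}$$

By (4), $\|Gu\|_1\lesssim\sum_{t,k}\|\nabla M_{t,k}u\|_{L^1}$. By (12), $\sum_t\sqrt{d_t}\le\sqrt{T\|\nabla u\|_{L^1}}$. Summing (15) over $t$ proves the first bound.

For the second bound, it suffices to consider a single wavelet $u$. It satisfies $\|\nabla u\|_{L^1}\lesssim1$, and by (M1) its frequencies meet $O(1)$ of the bands. By (12) and (15), each of these bands contributes $O(L^7)$. ∎
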